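# Polynomial Convergence Rates of Partially Asynchronous Relaxation for Strongly Convex Network Flow with Any Stepsize in (0,1)

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the convergence rate of the partially asynchronous relaxation method for network flow when the stepsize $\gamma\in(0,1)$ is fixed without regard to the delay bound $B$. Convergence in this regime has been known since 1990, but rate estimates have required small stepsizes. For strongly convex arc costs with Lipschitz derivatives, we prove linear convergence in a time that, for fixed $\gamma$ and $B$, is polynomial in the size of the network and the condition number of the costs. Arc capacities are allowed if they and the supplies are integers, at an extra cost linear in the initial price error. Without capacities, the worst-case time grows with $B$ like $(1-\gamma)^{-B}$, up to polynomial factors. The proof uses a maximum-norm Moreau envelope of the dual cost as a Lyapunov function. It also gives a polynomial best-iterate bound for the damped Sinkhorn method with stale data on exactly scalable matrices. In contrast, for a general mapping that is nonexpansive in the maximum norm, the time can be exponential in the dimension.

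## 1 Introduction

In the relaxation method for convex network flow, each node holds a price and adjusts it to balance the flow through that node, given the prices of its neighbors. The method is well suited to distributed computation. It is usually studied in a bounded-delay form of the model of Chazan and Miranker [5]: every node updates at least once in any $B$ time units, using prices that are less than $B$ units old. Tseng, Bertsekas and Tsitsiklis [19] (see also [3, §7.2]) proved that the prices converge if each update moves a fixed fraction $\gamma\in(0,1)$ of the way to the balancing price. No relation between $\gamma$ and $B$ is needed, but their proof gives no rate.

The known rate estimates give up this freedom. Tai and Tseng [17, §6.2] pointed out the lack of a rate, and they derived linear convergence from their analysis of asynchronous space decomposition. Their assumptions exclude arc capacities, and their stepsize must be $O(1/B)$ and shrink further as the network grows. Delay-dependent stepsizes also appear in [18] and in the recent analyses [4], [9].

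Rates without such a restriction are available for maximum-norm contractions [9]. The relaxation mapping is not a contraction, since it commutes with adding a constant to all prices. Holding one price fixed removes this invariance [2], but gives a different method. For linear averaging with delays, the general estimates of [15] are exponential in the number of nodes. Polynomial bounds for nonlinear relaxation on graphs were obtained recently in [1], [11], but without delays. To our knowledge, no polynomial bound has been given for nonlinear network flow under the stepsize rule of [19].

We obtain such bounds. Consider a connected network with $m$ nodes and $n$ arcs whose costs have curvature between $1/\ell$ and $\kappa/\ell$. Let $\lambda_2$ be the spectral gap of its normalized Laplacian, and put $\beta=(1-\gamma)^B$. Let $D$ be the initial maximum-norm distance to the optimal prices. For $\epsilon\le 1/2$, let $T(\epsilon)$ be the time after which this distance stays at most $\epsilon D$. If there are no capacities, we show that both

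$$T(\epsilon)=O\Big(\frac{\kappa B}{\gamma}\Big(\frac1{\lambda_2}+\frac n{\beta^3}\Big)\log\frac{\kappa mn}{\epsilon}\Big),\tag{1}$$

$$T(\epsilon)=O\Big(\frac{\kappa B(B+1/\gamma)}{\beta\lambda_2}\,\log(\kappa mn)\log\frac1\epsilon\Big).\tag{2}$$

If there are capacities, and these and the supplies are integers, then for a feasible problem

$$T(\epsilon)=O\Big(\frac{Bn}{\gamma}\Big[\ell D+\kappa\Big(m+\frac1{\beta^3}\Big)\log\frac{\kappa mn}{\epsilon}\Big]\Big).\tag{3}$$

The implied constants are absolute. The factor $1/\beta$ in (2) cannot be avoided. In (1) the exponential term is only additive, and on long paths (1) is attained up to an absolute constant (see §5.2). We also treat gradient relaxation for nonsmooth strongly convex costs (§6.3) and matrix scaling (§7). The appendix shows that nonexpansiveness, the property behind the convergence theorem of [19], does not by itself give a polynomial bound.

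The main difficulty is that, for large $\gamma B$, the dual cost need not decrease along the iterates. We follow instead a point of low cost that is within a maximum-norm distance $a$ of all recent iterates, and we charge a penalty for $a$. We show that $2B$ asynchronous steps always make room for one synchronous gradient step from this point. Moreau envelopes have served as Lyapunov functions for stochastic methods in [6], [7], and auxiliary iterates are familiar in small-stepsize analyses [14]. Invariant boxes come from [3], and we use error bounds as in [13]. The estimate that connects these ideas, Lemma 1, appears to be new.

## 2 Problem Description and Assumptions

Let $F:\Re^m\to\Re$ be convex and continuously differentiable, with gradient $F'$, minimum value $F^*$ and a nonempty set $X^*$ of minimizers. Throughout, $\|\cdot\|$ is the maximum norm and $d(u)=\min_{x^*\in X^*}\|u-x^*\|$. We are given a mapping $\pi=(\pi_1,\dots,\pi_m)$ with

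$$\|\pi(u)-\pi(v)\|\le\|u-v\|,\qquad\forall u,v.\tag{4}$$

The mapping is related to $F$ through constants $0<\sigma\le L_i$, $i=1,\dots,m$, and $\eta\in(0,\infty]$. Define

$$\|v\|_L^2=\sum_iL_iv_i^2,\qquad\|y\|_*^2=\sum_i\frac{y_i^2}{L_i},\qquad\Lambda=\sum_iL_i,\qquad\nu=\frac\Lambda\sigma .$$

We assume that, at every $u$ with $\|F'(u)\|_1\le\eta$,

$$\pi_i(u)-u_i=-F_i'(u)/h_i\quad\text{for some }h_i\in[\sigma,L_i],\quad i=1,\dots,m,\tag{5}$$

$$F(u+v)\le F(u)+\langle F'(u),v\rangle+\|v\|_L^2\quad\text{whenever }\|v\|\le\eta/\sigma.\tag{6}$$

In particular, $\pi(x^*)=x^*$ for $x^*\in X^*$. For linear convergence we also assume that, for some $\lambda\in(0,1]$ and at the same points $u$,

$$\min_{x^*\in X^*}\|u-x^*\|_L\le\|F'(u)\|_*/\lambda.\tag{7}$$

By convexity and $L_i\ge\sigma$, (7) implies

$$F(u)-F^*\le\frac{\|F'(u)\|_*^2}{\lambda},\qquad d(u)\le\frac{\|F'(u)\|_*}{\lambda\sqrt\sigma}.\tag{8}$$

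**Remark 1:** Conditions (5)–(7) are required only where the gradient is small. This is what admits capacities and exponential costs. The iterates themselves need not lie in that region.

## 3 An Asynchronous Relaxation Method

Fix an integer $B\ge1$ and let $W(t)=\{\max\{0,t-B+1\},\dots,t\}$. Starting from any $x(0)$, the method generates

$$x_i(t+1)=(1-\gamma_i(t))x_i(t)+\gamma_i(t)p_i(t),\qquad p_i(t)=\pi_i\big(x_1(\tau_1^i(t)),\dots,x_m(\tau_m^i(t))\big),\tag{9}$$

where $\gamma_i(t)\in[0,1)$ and $\tau_j^i(t)\in W(t)$. We assume that there are $\beta,\gamma\in(0,1)$ with

$$\beta\le\prod_{r=t}^{t+B-1}(1-\gamma_i(r))\le1-\gamma,\qquad\forall i,t.\tag{10}$$

In the *fixed-stepsize method* of [19], $\gamma_i(t)=\gamma$ at the update times of node $i$, and $\gamma_i(t)=0$ otherwise. Any $B$ consecutive times include an update time, so (10) holds with $\beta=(1-\gamma)^B$.

We will use two elementary facts. First, for $r<r'$,

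$$x_i(r')=qx_i(r)+(1-q)\tilde p,\qquad q=\prod_{t=r}^{r'-1}(1-\gamma_i(t)),\tag{11}$$

where $\tilde p$ is a convex combination of $p_i(r),\dots,p_i(r'-1)$. Second, suppose that $\|x(r)-x^*\|\le R$ for some $x^*\in X^*$ and all $r\in W(t)$. Then (4) and induction give

$$\|x(r)-x^*\|\le R,\qquad|p_i(r)-x_i^*|\le R,\qquad\forall r\ge t,\ \forall i.\tag{12}$$

We write $D=d(x(0))$ and assume $D>0$. We denote by $\overline x_i(t)$ and $\underline x_i(t)$ the largest and the smallest of the values $x_i(r)$, $r\in W(t)$.

## 4 Convergence Rate of the Asynchronous Method

In this section we assume (4)–(6) and put $\theta=\beta^3$. We call a pair $(u,a)$ a *tube at time $t$* if, for every $i$,

$$u_i-a\le\underline x_i(t),\qquad\overline x_i(t)\le u_i+a,\qquad\overline x_i(t)-\underline x_i(t)\le(2-\beta)a.\tag{13}$$

The tube is *tight* if $\overline x_i(t)=u_i+a$ whenever $\pi_i(u)<u_i$, and $\underline x_i(t)=u_i-a$ whenever $\pi_i(u)>u_i$. The analysis rests on two lemmas. The first says that a tight tube can be moved toward $\pi(u)$ and narrowed.

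**Lemma 1** *(Tube Estimate). Let $(u,a)$ be a tight tube at time $t$, and suppose that $s=\pi(u)-u$ satisfies $\|s\|\le\theta a$. Let $z_i=u_i+c_is_i$ with $c_i\in[0,\gamma]$, and let $0\le\delta\le\beta a/4$. Then there is a $w$ with $\|w\|\le\delta$ such that $(z+w,a-\delta)$ is a tube at time $t+2B$.*

**Proof.** We first show by induction that $\|x(r)-u\|\le a$ for $t\le r\le t+2B$. This holds for $r\in W(t)$. Suppose that it holds up to time $r-1$, where $t<r\le t+2B$. By (4), each of $p_i(t),\dots,p_i(r-1)$ is within $a$ of $u_i+s_i$. Hence (10) and (11) give

$$x_i(r)=qx_i(t)+(1-q)\tilde p,\qquad q\ge\beta^2,\qquad|\tilde p-u_i-s_i|\le a.$$

If $s_i=0$, then $|x_i(r)-u_i|\le a$. If $s_i<0$, then

$$x_i(r)\le u_i+a-(1-q)|s_i|.\tag{14}$$

In this case tightness and the last inequality in (13) give $x_i(t)\ge u_i-a+\beta a$, so that

$$x_i(r)\ge u_i-a+q\beta a-|s_i|\ge u_i-a.$$

The case $s_i>0$ is symmetric. This completes the induction.

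For $r\in W(t+2B)$ we have $q\le1-\gamma$. If $s_i<0$, then (14) places $x_i(r)$ in $[u_i-a,\ u_i+a-\gamma|s_i|]$, which is contained in $[z_i-a,\ z_i+a]$. By symmetry, $|x_i(r)-z_i|\le a$ for all $i$ and all $r\in W(t+2B)$.

Next, apply (11) to times $r<r'$ in $W(t+2B)$. Now $q\ge\beta$ and $|\tilde p-x_i(r)|\le2a+|s_i|$, so

$$|x_i(r')-x_i(r)|\le(1-\beta)(2+\beta^3)a\le(2-\tfrac32\beta)a\le(2-\beta)(a-\delta).$$

Thus the last inequality in (13) holds at time $t+2B$ with radius $a-\delta$. In particular, the interval

$$\big[\overline x_i(t+2B)-(a-\delta),\ \underline x_i(t+2B)+(a-\delta)\big]$$

is nonempty. Since $|x_i(r)-z_i|\le a$ on $W(t+2B)$, the point $z_i$ is within $\delta$ of this interval. Take $z_i+w_i$ to be its nearest point in the interval. ∎

We now define the Lyapunov function. Let

$$g(a)=\int_0^a\min\{\sigma\theta r,\eta\}\,dr,\qquad\Phi(t)=\min\{F(u)-F^*+g(a):(u,a)\text{ is a tube at time }t\}.$$

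The minimum is attained, since the tubes form a nonempty closed set, $F\ge F^*$, $g(a)\to\infty$ as $a\to\infty$, and $\|u-x(t)\|\le a$. The penalty $g$ is chosen so that a minimizing tube automatically satisfies the hypotheses of Lemma 1.

**Lemma 2** *(Descent Estimate). Let $(u,a)$ attain $\Phi(t)$, and put $y=F'(u)$ and $G=g'(a)$. Then*

$$\|y\|_1\le G,\qquad\|\pi(u)-u\|\le\theta a,\tag{15}$$

$$\Phi(t+2B)\le\Phi(t)-\frac\gamma8\|y\|_*^2-\frac{\gamma G^2}{16\Lambda}.\tag{16}$$

**Proof.** For $\|v\|\le1$ and $r>0$, the pair $(u+rv,a+r)$ is also a tube. Letting $r\to0$ gives $\langle y,v\rangle+G\ge0$, and hence $\|y\|_1\le G\le\eta$. So (5) and (6) apply at $u$, and $\|\pi(u)-u\|\le G/\sigma\le\theta a$. This proves (15).

If $\pi_i(u)<u_i$, then $y_i>0$. If also $\overline x_i(t)<u_i+a$, a small decrease of $u_i$ would preserve (13) and lower $F$, which is impossible. The opposite case is symmetric, so the tube is tight.

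Apply Lemma 1 with $c_i=\gamma h_i/(2L_i)$ and $\delta=\gamma G/(8\Lambda)$. This is allowed because $G\le\Lambda\beta a$. We obtain a tube $(u+v,a-\delta)$ at time $t+2B$, where

$$v_i=-\frac{\gamma y_i}{2L_i}+w_i,\qquad\|w\|\le\delta.$$

Since $\|v\|\le G/\sigma$, we may use (6). Together with $\|y\|_1\le\sqrt\Lambda\,\|y\|_*$, it yields

$$\begin{aligned}F(u+v)-F(u)&\le-\Big(\frac\gamma2-\frac{\gamma^2}4\Big)\|y\|_*^2+(1-\gamma)\langle y,w\rangle+\|w\|_L^2\\&\le-\frac\gamma4\|y\|_*^2+\sqrt\Lambda\,\|y\|_*\delta+\Lambda\delta^2\\&\le-\frac\gamma8\|y\|_*^2+\frac{3\Lambda}\gamma\delta^2.\end{aligned}$$

Also, $g'$ has Lipschitz constant $\sigma\theta\le\Lambda$, so $g(a-\delta)\le g(a)-G\delta+\Lambda\delta^2/\gamma$. Adding the two estimates and substituting the value of $\delta$ gives (16). ∎

We now derive the rates. Let $\Phi_k=\Phi(2Bk)$, and let $u^k,a_k,G_k$ be the corresponding quantities in Lemma 2. Choose $x^*\in X^*$ with $\|x(0)-x^*\|=D$. Then $(x^*,D)$ is a tube at time $0$, so

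$$g(a_k)\le\Phi_k\le\Phi_0\le g(D).$$

Hence $a_k\le D$, and $\|u^k-x^*\|\le2D$ by (12). The convexity of $F$ and $g$, together with (15), gives

$$\Phi_k\le2DG_k+a_kG_k\le3DG_k.$$

By (16), $\Phi_{k+1}\le\Phi_k-\gamma\Phi_k^2/(144\Lambda D^2)$, and therefore $\Phi_k\le144\Lambda D^2/(\gamma k)$ for $k\ge1$. Summing (16) over the indices $k,\dots,2k-1$, we find among them a $j$ with

$$G_j\le\frac{48\Lambda D}{\gamma k}.$$

If the right-hand side is less than $\eta$, then $a_j=G_j/(\sigma\theta)$. By (4) and (15), the residual at time $t=2Bj$ then satisfies

$$\|\pi(x(t))-x(t)\|\le(2+\theta)a_j\le\frac{144\,\nu D}{\gamma\theta k}.\tag{17}$$

Now assume (7) as well, and define

$$\varrho=1-\frac\gamma8\min\Big\{\lambda,\frac\theta\nu\Big\},\qquad k_0=\frac{16\Lambda D}{\gamma\eta},\tag{18}$$

with $k_0=0$ if $\eta=\infty$. Call an index $k$ *regular* if $\sigma\theta a_k\le\eta$. At any other index $G_k=\eta$, so $\Phi_k$ drops by at least $\gamma\eta^2/(16\Lambda)$. Since $\Phi_0\le\eta D$, at most $k_0$ indices are not regular.

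At a regular index we have $G_k^2=2\sigma\theta g(a_k)$. Then (8) and (16) give

$$\Phi_{k+1}\le\Phi_k-\frac{\gamma\lambda}8\big(F(u^k)-F^*\big)-\frac{\gamma\theta}{8\nu}\,g(a_k)\le\varrho\,\Phi_k.$$

Fix $k\ge k_0$ and let $j$ be the last regular index in $\{0,\dots,k\}$. At least $k-k_0$ regular indices precede it, so

$$\tfrac12\sigma\theta a_j^2\le\Phi_j\le\varrho^{k-k_0}\cdot\tfrac12\sigma\theta D^2.$$

By (8) and (15), $d(u^j)\le G_j/(\lambda\sigma)\le a_j/\lambda$. Hence all iterates in $W(2Bj)$ are within $2a_j/\lambda$ of a single point of $X^*$, and by (12) so are all later iterates. Letting $k\to\infty$ shows that $x(t)$ converges to a point of $X^*$. For $k<k_0$, (12) gives $d(x(t))\le D$. We have proved the following.

**Theorem 1** *Assume (4)–(6), and let $x(t)$ be generated by (9), (10).*

*(a) For every positive integer $k>48\Lambda D/(\gamma\eta)$, the estimate (17) holds at some time $t\le4Bk$, with $\theta=\beta^3$.*

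*(b) If (7) also holds, then $x(t)$ converges to a point of $X^*$ and, with $\varrho$ and $k_0$ given by (18),*

$$d(x(t))\le\frac2\lambda\,\varrho^{(k-k_0)/2}D,\qquad\forall t\ge2Bk,\quad k=0,1,\dots$$

**Remark 2:** If $B$ is known and each node has a clock, the exponential factor can be removed. Use the stepsize $1-2^{-\Delta/B}$, where $\Delta\le B$ is the time since the node's previous update (or since time $-1$). Over any $2B$ consecutive times, these values of $\Delta$ add up to a number between $B$ and $3B$. So (10) holds with $2B$ in place of $B$, $\beta=1/8$ and $\gamma=1/2$.

## 5 Dependence of the Rate on the Delay

### 5.1 An estimate with the factor $1/\beta$

Here we assume (4)–(7) with $\eta=\infty$. We keep the radius of the tube fixed and let its center move at every step. Applying (6) to the convex function $F-\langle F'(v),\cdot\rangle$, which is minimized at $v$, gives the standard inequality

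$$F(u)\ge F(v)+\langle F'(v),u-v\rangle+\tfrac14\|F'(u)-F'(v)\|_*^2.\tag{19}$$

Suppose that $\|x(r)-x^*\|\le R$ for some $x^*\in X^*$ and all $r\in W(t_0)$. Put $a=(1-\beta)R$. By (11) and (12),

$$|x_i(r')-x_i(r)|\le2a\qquad\text{for }t_0\le r\le r'\le r+B.\tag{20}$$

For $t\ge t_0+B$, define

$$Q(t)=\{u:\|u-x^*\|\le\beta R,\ \ \|x(r)-u\|\le a\ \ \forall r\in W(t)\}.$$

This is a product of intervals. Each is nonempty: by (20), $\overline x_i(t)-a\le\underline x_i(t)+a$, and by (12), $\overline x_i(t)-a\le x_i^*+\beta R$ and $\underline x_i(t)+a\ge x_i^*-\beta R$. Let $u(t)$ minimize $F$ over $Q(t)$, and let $y(t)=F'(u(t))$.

**Lemma 3** *(Descent Estimate for a Fixed Radius). Let $\mu=\min\{\gamma/4,\,1/(32B)\}$. For $t\ge t_0+B$,*

$$F(u(t+2B))\le F(u(t))-\mu\|y(t)\|_*^2.$$

**Proof.** Let $r\ge t_0+B$. If $y_i(r)>0$, then $u_i(r)$ is the left end of its interval. Also $u_i(r)>\pi_i(u(r))\ge x_i^*-\beta R$ by (5) and (4). Hence

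$$y_i(r)>0\quad\Longrightarrow\quad\overline x_i(r)=u_i(r)+a,\tag{21}$$

and symmetrically if $y_i(r)<0$.

We claim that $u(r)\in Q(r+1)$. If $y_i(r)=0$, then $p_i(r)$ is within $a$ of $u_i(r)$, and so is $x_i(r+1)$. If $y_i(r)>0$, then $p_i(r)\le u_i(r)+a$, so $x_i(r+1)\le u_i(r)+a$. Moreover, (20) and (21) give $x_i(r+1)\ge\overline x_i(r)-2a=u_i(r)-a$. The remaining case is symmetric, and the claim follows.

By (19), $F(u(t))-F(u(t+2B))\ge\sum_iE_i$, where

$$E_i=\sum_{r=t}^{t+2B-1}\Big[y_i(r+1)\big(u_i(r)-u_i(r+1)\big)+\frac{(y_i(r)-y_i(r+1))^2}{4L_i}\Big].$$

Both terms in the bracket are nonnegative, the first because $u(r+1)$ minimizes $F$ over a product of intervals containing $u(r)$. It suffices to show that $E_i\ge\mu y_i(t)^2/L_i$, and by symmetry we may assume that $\zeta=y_i(t)>0$.

If $y_i(r)<\zeta/2$ for some $r\in\{t,\dots,t+2B\}$, then the Cauchy–Schwarz inequality gives $E_i\ge\zeta^2/(32BL_i)$.

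Otherwise $y_i(r)\ge\zeta/2$ throughout this range, so $u_i(r)$ is nonincreasing there. By (4) and (5),

$$p_i(r)\le\pi_i(u(r))+a\le u_i(t)+a-\frac\zeta{2L_i}.$$

Then (10) and (11) give $\overline x_i(t+2B)\le u_i(t)+a-\gamma\zeta/(2L_i)$. By (21), $u_i(t)-u_i(t+2B)\ge\gamma\zeta/(2L_i)$, and therefore $E_i\ge\gamma\zeta^2/(4L_i)$. ∎

By (6) at $x^*$, we have $F(u(t_0+B))-F^*\le\Lambda\beta^2R^2$. By Lemma 3 and (8), this gap shrinks by the factor $1-\mu\lambda$ every $2B$ steps. Also, (19) gives $\|y(t)\|_*^2\le4(F(u(t))-F^*)$. So at time $t=t_0+B+2Bk$, (8) yields

$$d(u(t))^2\le\frac{4\nu}{\lambda^2}\,e^{-\mu\lambda k}\beta^2R^2.$$

Once $k\ge(\mu\lambda)^{-1}\ln(16\nu/\lambda^2)$, we have $d(u(t))\le\beta R/2$. All iterates in $W(t)$ are then within $(1-\beta/2)R$ of a single point of $X^*$. Repeating the argument, starting from $t_0=0$ and $R=D$, proves the next theorem.

**Theorem 2** *Assume (4)–(7) with $\eta=\infty$, and let $x(t)$ be generated by (9), (10). With $\mu$ as in Lemma 3, put*

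$$T_0=B+2B\big\lceil(\mu\lambda)^{-1}\ln(16\nu/\lambda^2)\big\rceil.$$

*Then $d(x(t))\le(1-\beta/2)^jD$ for all $t\ge jT_0$, $j=0,1,\dots$*

### 5.2 Lower bounds

Consider the fixed-stepsize method on a connected network with $F(u)=\frac12\sum_{(k,l)}(u_k-u_l)^2$, where the sum is over the arcs. Then $\pi_i(u)$ is the average of $u$ over the neighbors of $i$, and $X^*$ consists of the constant vectors.

First, let all nodes update only at the multiples of $B$, using current data. Let $x(0)$ be an eigenvector of $\pi$ with eigenvalue $1-\lambda_2$. Then $x(jB)=(1-\gamma\lambda_2)^jx(0)$. On a path, $\lambda_2$ is of order $m^{-2}$, so for $m\ge4$ the time $T(\epsilon)$ is at least of order $(Bm^2/\gamma)\log(1/\epsilon)$. This matches (1) up to an absolute constant when $m\ge\beta^{-3}$ and $\epsilon\le1/m$.

Second, let the network be bipartite, with $x(0)$ equal to $1$ on one side and $-1$ on the other. Let all nodes update at every step, using the neighbors' values from time $B\lfloor t/B\rfloor$. Then $x(jB)=(2\beta-1)^jx(0)$. For $\beta\le1/4$, the time $T(\epsilon)$ is therefore at least of order $(B/\beta)\log(1/\epsilon)$. So the exponential factor in (2) is exact.

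We do not know whether a bound that is additive in $1/\lambda_2$ and $1/\beta$ holds for all networks.

## 6 Applications to Network Flow

Let $A$ be the node-arc incidence matrix of a connected digraph with $m\ge2$ nodes, $n$ arcs and no loops. Consider the problem

$$\text{minimize}\quad\sum_{j=1}^nH_j(f_j)\quad\text{subject to}\quad Af=b,\quad f_j\in I_j,\tag{22}$$

which we assume to be feasible. Each $I_j$ is a closed interval, and $H_j$ is continuous and strongly convex on $I_j$ with modulus $1/\ell$. Let $H_j^*(z)=\max_{f\in I_j}\{zf-H_j(f)\}$. Its derivative $\phi_j$ is nondecreasing and $\ell$-Lipschitz. Writing $j\sim(k,l)$ if arc $j$ goes from $k$ to $l$, the dual cost is (see [16])

$$F(u)=\sum_{j\sim(k,l)}H_j^*(u_k-u_l)-b^Tu.$$

Thus $F_i'(u)$ is the imbalance at node $i$ of the flow $f_j=\phi_j(u_k-u_l)$. We assume that $X^*\neq\emptyset$. In §6.1 and §6.2 this is automatic, since the costs are differentiable and the constraints are polyhedral.

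Let $d_i$ be the degree of node $i$, and put $L_i=\ell d_i$, so that $\Lambda=2n\ell$. Since $(v_k-v_l)^2\le2v_k^2+2v_l^2$, the inequality in (6) holds for all $u$ and $v$.

The relaxation method takes $\pi_i(u)$ to be the minimizer of $F$ along the $i$th coordinate that is nearest to $u_i$. We recall why (4) holds [19]. The imbalance $F_i'$ is nondecreasing in $u_i$, nonincreasing in the other prices, and unchanged when a constant is added to all prices. For $x^*\in X^*$, it is therefore nonnegative if $u_i$ is replaced by $x_i^*+\|u-x^*\|$, and nonpositive if $u_i$ is replaced by $x_i^*-\|u-x^*\|$. So its zeros along the $i$th coordinate form a nonempty closed interval. The ends of this interval are nondecreasing in the other prices, and $\pi_i(u)$ is the median of $u_i$ and these ends. Hence $\pi$ preserves order and commutes with adding constants, which implies (4).

In §6.1 and §6.2 we assume further that $H_j'$ is $(\kappa/\ell)$-Lipschitz on $I_j$. Then $\phi_j$ has slope at least $\ell/\kappa$ wherever its value is interior to $I_j$. We take $\sigma=\ell/\kappa$, so that $\nu=2\kappa n$.

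### 6.1 Networks without capacities

Suppose that every $I_j$ is $\Re$. This is the setting of [17, §6.2]. Along the $i$th coordinate, $F_i'$ has slope between $L_i/\kappa$ and $L_i$, so (5) holds with $\eta=\infty$.

Given $u$, choose $x^*\in X^*$ so that $v=u-x^*$ satisfies $\sum_id_iv_i=0$. Then

$$\|F'(u)\|_*\|v\|_L\ge\langle F'(u),v\rangle\ge\frac\ell\kappa\sum_{j\sim(k,l)}(v_k-v_l)^2\ge\frac{\lambda_2}\kappa\|v\|_L^2.$$

As $\lambda_2\le2$, (7) holds with $\lambda=\lambda_2/(2\kappa)$. Moreover, $v$ takes both signs or vanishes, so summing along a path gives $\|v\|^2\le m\sum_{j\sim(k,l)}(v_k-v_l)^2$. Thus $1/\lambda_2\le2mn$. Theorems 1(b) and 2 now give the following.

**Corollary 1** *Suppose that (22) has no capacities and that each $H_j$ is $(1/\ell)$-strongly convex with a $(\kappa/\ell)$-Lipschitz derivative. For every $\gamma\in(0,1)$ and $B\ge1$, the fixed-stepsize relaxation method satisfies (1) and (2).*

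### 6.2 Networks with capacities

Now suppose that the supplies $b_i$ and the finite endpoints of the intervals $I_j$ are integers. Then $F$ may be flat in many directions, and the optimal prices need not be unique up to a constant. We verify (5) and (7) with $\eta=1/2$.

For a set $S$ of nodes with indicator vector $1_S$, and any price vector $z$, let

$$\psi(r)=\sum_{i\in S}F_i'(z+r1_S).$$

This is the net flow out of $S$ minus the supply of $S$, and it is a nondecreasing Lipschitz function of $r$. If $\psi(r)$ is not an integer, then some arc crossing the cut has its flow in the interior of $I_j$. Hence

$$\psi'(r)\ge\sigma\quad\text{for almost every }r\text{ at which }\psi(r)\text{ is not an integer.}\tag{23}$$

Let $\|F'(u)\|_1\le1/2$. Take $S=\{i\}$ and $z=u$. Then $|\psi(0)|<1$ and $\psi$ is $L_i$-Lipschitz. By (23), the zero of $\psi$ nearest to the origin is at a distance between $|F_i'(u)|/L_i$ and $|F_i'(u)|/\sigma$, on the side opposite to the sign of $F_i'(u)$. This is (5).

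To prove (7), let $x^*$ be the Euclidean projection of $u$ on $X^*$, and put $v=u-x^*$. Since $X^*$ is invariant under adding constants, $\sum_iv_i=0$. Sort the components of $v$ and consider a gap $\Delta>0$ between two consecutive values. Let $S$ be the set of nodes above the gap, and take $z=x^*$. Then $\psi(0)=0$. For $k\in S$ and $l\notin S$ we have $u_k-u_l\ge x_k^*-x_l^*+\Delta$, so

$$\psi(\Delta)\le\sum_{i\in S}F_i'(u)\le\|F'(u)\|_1<1.$$

If $\psi(r)=0$ for some $r>0$, then $x^*+r'1_S\in X^*$ for $0\le r'\le r$. Since $\langle v,1_S\rangle>0$, this contradicts the choice of $x^*$. Thus $0<\psi<1$ on $(0,\Delta]$, and (23) gives $\Delta\le\|F'(u)\|_1/\sigma$.

There are fewer than $m$ gaps, so $\|v\|\le m\|F'(u)\|_1/\sigma$. Therefore

$$\|v\|_L\le\sqrt\Lambda\,\|v\|\le m\nu\|F'(u)\|_*.$$

So (7) holds with $1/\lambda=2\kappa mn$, and (18) gives $k_0=64n\ell D/\gamma$. Theorem 1(b) yields the following.

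**Corollary 2** *Suppose that (22) is feasible, that its supplies and finite capacity bounds are integers, and that each $H_j$ is $(1/\ell)$-strongly convex with a $(\kappa/\ell)$-Lipschitz derivative on $I_j$. For every $\gamma\in(0,1)$ and $B\ge1$, the fixed-stepsize relaxation method converges linearly to an optimal price vector and satisfies (3).*

In both corollaries, each arc flow differs from its optimal value by at most $2\ell\,d(x(t))$.

### 6.3 Gradient relaxation

Without integrality or smoothness of the costs, we have no bound for exact relaxation. We can, however, treat the gradient step $\pi_i(u)=u_i-F_i'(u)/L_i$. This mapping also preserves order and commutes with adding constants. It satisfies (5) with $\sigma=\ell$ and $\eta=\infty$, so that $\nu=2n$. Thus, for any strongly convex costs and real capacities with $X^*\ne\emptyset$, Theorem 1(a) shows that for each $k\ge1$ some $t\le4Bk$ satisfies

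$$|F_i'(x(t))|\le\frac{288\,n\ell d_iD}{\gamma\beta^3k},\qquad i=1,\dots,m.$$

## 7 Applications to Matrix Scaling

Let $M$ be a nonnegative matrix, and regard its rows and columns as the nodes. Each node $i$ has a prescribed sum $\rho_i>0$. The prescribed row sums add up to $1$, and so do the prescribed column sums. Let $\rho_{\min}=\min_i\rho_i$, and let $S_i(u)$ be the $i$th row or column sum of the scaled matrix $(M_{kl}e^{u_k-u_l})$. We assume that $M$ is exactly scalable, that is, $S(u)=\rho$ for some $u$. Such vectors $u$ are the minimizers of

$$F(u)=\sum_{k,l}M_{kl}e^{u_k-u_l}-\sum_k\rho_ku_k+\sum_l\rho_lu_l,$$

where $k$ runs over the rows and $l$ over the columns.

With the upper sign for rows and the lower sign for columns, $F_i'=\pm(S_i-\rho_i)$, and exact relaxation is

$$\pi_i(u)=u_i\mp\ln\big(S_i(u)/\rho_i\big).$$

So (9) is the Sinkhorn method with stale data and geometric damping. Kulcsar et al. [12] prove convergence of the undamped method with bounded delays for positive $M$, and they propose the geometrically damped variant for future study.

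Condition (4) holds as in §6. Take $\eta=\rho_{\min}/8$, $\sigma=\rho_{\min}/2$ and $L_i=2\rho_i$. If $\|F'(u)\|_1\le\eta$, then $\frac78\rho_i\le S_i(u)\le\frac98\rho_i$. The number $h_i$ in (5) is the logarithmic mean of $S_i(u)$ and $\rho_i$, so it lies in $[\sigma,L_i]$. For $\|v\|\le\eta/\sigma=1/4$, the inequality $e^z\le1+z+\frac23z^2$, valid for $z\le1/2$, gives

$$F(u+v)-F(u)-\langle F'(u),v\rangle\le\frac43\sum_iS_i(u)v_i^2\le\|v\|_L^2.$$

This is (6). Here $\Lambda=4$ and $\nu=8/\rho_{\min}$, and Theorem 1(a) yields the following.

**Corollary 3** *Let $M$ be exactly scalable and let $0<\epsilon\le1$. For every $\gamma\in(0,1)$ and $B\ge1$, the fixed-stepsize asynchronous Sinkhorn method satisfies $\max_i|\ln(S_i(x(t))/\rho_i)|\le\epsilon$ at some time*

$$t\le4B\Big\lceil\frac{1600\,D}{\gamma\beta^3\rho_{\min}\,\epsilon}\Big\rceil.$$

In entropic optimal transport, $M_{kl}=e^{-C_{kl}/\alpha}$ with $0\le C_{kl}\le C$. Normalize a solution so that its largest row price is $0$. The equations $S(u)=\rho$ then bound all its prices in absolute value by $C/\alpha+2\ln(1/\rho_{\min})$, and this bounds $D$ when $x(0)=0$. The time is thus linear in $C/\alpha$, as it is for the synchronous method [8]. By comparison, the contraction factor obtained from Hilbert's metric [10] can be exponentially close to $1$ in $C/\alpha$.

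## 8 Appendix

We show that (4) and the existence of fixed points do not imply a polynomial bound, even without communication delays. Let $m=4K$ with $K\ge24$, and index the nodes modulo $m$. Let $\pi_i(u)=u_{i+1}$, whose fixed points are the constant vectors. Take $\gamma=1/2$, $B=8$ and $\tau_j^i(t)=t$. Let $x_i(0)=1$ for $|i|<K$ and $x_i(0)=0$ at the other nodes.

Period $k$ consists of the times $8k,\dots,8k+7$. In this period, node $i$ is *fast* if $i+2(k+1)$ is congruent modulo $2K$ to one of $-K,\dots,-1$. Fast nodes update at all eight times, and the other nodes update only at time $8k$. This schedule satisfies (10).

By (9), $x_i(8N)$ is the expected value of $x(0)$ at the end of a random walk that starts at node $i$ and runs backward in time. At each step, the walk moves from $j$ to $j+1$ with probability $1/2$ if node $j$ updates at that time, and otherwise it stays at $j$.

Start the walk at node $-2N$. Let $z$ be its position at time $8k$ plus $2k$, so that initially $z=0$. In one period, $z$ changes by $\xi-2$, where $\xi\in\{0,\dots,8\}$ is the number of moves. Stop the walk at the end of the first period after which $|z|>K-9$. Until then there are three cases.

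- If $z\le-9$, the walk meets only fast nodes. Then $\xi$ is binomial with parameters $8$ and $1/2$, and the expected value of $e^{|z|/2}$ is multiplied by $e\,\big((1+e^{-1/2})/2\big)^8<1$.
- If $z\ge2$, the walk meets no fast node. Then $\xi\le1$, and $|z|$ decreases.
- If $-8\le z\le1$, then $|z|\le10$ after the period.

After $N$ periods, the stopped walk therefore satisfies $\mathrm E\,e^{|z|/2}\le1+Ne^5$. The probability that it has stopped is at most $(1+Ne^5)e^{-(K-8)/2}$, which is less than $1/10$ for $1\le N\le e^{K/2-12}$. For such $N$ we get $x_{-2N}(8N)\ge9/10$. The schedule is invariant under a shift by $2K$, so the same argument gives $x_{2K-2N}(8N)\le1/10$.

Thus the distance to the fixed points, initially $1/2$, is still at least $2/5$ at time $8\lfloor e^{m/8-12}\rfloor$.

## References

[1] G. Amir, F. Nazarov, and Y. Peres. Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$. arXiv:2508.19411, 2025.

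[2] D. P. Bertsekas and D. El Baz. Distributed asynchronous relaxation methods for convex network flow problems. *SIAM J. Control Optim.*, 25:74–85, 1987.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, Englewood Cliffs, 1989.

[4] E. Carson and Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605, 2026.

[5] D. Chazan and W. L. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 2:199–222, 1969.

[6] Z. Chen, S. T. Maguluri, S. Shakkottai, and K. Shanmugam. Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. In *Advances in Neural Information Processing Systems 33*, 2020.

[7] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29:207–239, 2019.

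[8] P. Dvurechensky, A. Gasnikov, and A. Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. In *Proc. 35th International Conference on Machine Learning*, 2018.

[9] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. *J. Mach. Learn. Res.*, 24, 2023. arXiv:2109.04522.

[10] J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra Appl.*, 114/115:717–735, 1989.

[11] C. Gan. Consensus time for asynchronous $\ell^p$ relaxation: graph dependence. arXiv:2609.03856, 2026.

[12] J. Kulcsar, V. Kungurtsev, G. Korpas, G. Giaconi, and W. Shoosmith. Federated Sinkhorn: Communication, performance, and privacy for distributed entropic optimal transport. arXiv:2502.07021, 2025.

[13] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. *Ann. Oper. Res.*, 46:157–178, 1993.

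[14] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27:2202–2229, 2017.

[15] A. Nedić and A. Ozdaglar. Convergence rate for consensus with delays. *J. Global Optim.*, 47:437–456, 2010.

[16] R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley-Interscience, New York, 1984.

[17] X.-C. Tai and P. Tseng. Convergence rate analysis of an asynchronous space decomposition method for convex minimization. Report No. 120, Department of Applied Mathematics, University of Bergen, 1998. Revised version in *Math. Comp.*, 71:1105–1135, 2002.

[18] P. Tseng. On the rate of convergence of a partially asynchronous gradient projection algorithm. *SIAM J. Optim.*, 1:603–619, 1991.

[19] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis. Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM J. Control Optim.*, 28:678–710, 1990.
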